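# Failure rate shapes of $k$-out-of-$n$ systems with heterogeneous components: universality and polynomially many turning points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the failure rate of a $k$-out-of-$n$ system whose components are independent and differ only in scale. For exponential components, and more generally for Nadarajah–Haghighi components with any fixed shape parameter, such failure rates approximate every continuous function on every compact interval of positive times, up to an affine change of the vertical scale. For exponential components, a number of components polynomial in $d$ suffices to reproduce every polynomial of degree $d$ to any accuracy, up to affine changes of both axes. We also prove a polynomial upper bound on the number of turning points. Together, the results show that the largest number of turning points attainable with $n$ exponential components, over all $k$ and all rates, lies between $n^c$ and $Cn^5$ for large $n$, where $c,C>0$ are absolute constants.

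**Keywords:** Failure rate; $k$-out-of-$n$ system; Order statistics; Heterogeneous components; Nadarajah–Haghighi distribution; Turning point.

## 1. Introduction

Write $X_{1:n}\le\dots\le X_{n:n}$ for the ordered values of independent lifetimes $X_1,\dots,X_n$. A $k$-out-of-$n$ system works while at least $k$ components work, so its lifetime is $X_{n-k+1:n}$. The cases $k=n$ and $k=1$ are the series and parallel systems.

The ageing of these systems has a long literature. Esary and Proschan [5] showed that identical components with increasing failure rate give a $k$-out-of-$n$ system with increasing failure rate, and that this fails for two unequal exponential components in parallel. Birnbaum, Esary and Marshall [3] identified the limits of arbitrary coherent systems of exponential components as the distributions with increasing failure rate average. The initial and final behaviour of system failure rates is treated in [4]. For heterogeneous exponential components, [6] deals with the convex transform order of parallel systems, [1] with its iterated versions, and [9] with the star order of all order statistics.

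Bashkar, Torabi and Asadi [2] compare series and parallel systems whose components have the exponentiated Nadarajah–Haghighi distribution ${\rm ENH}(\alpha,\lambda,\beta)$, with distribution function
$$[1-\exp\{1-(1+\lambda x)^\alpha\}]^\beta,\qquad x>0 .$$
The case $\beta=1$ is the Nadarajah–Haghighi distribution, and $\alpha=\beta=1$ is the exponential distribution. They motivate this family by the variety of its failure rates, which can be monotone, unimodal or bathtub-shaped. Their dispersive comparison (Theorem 3.7 of [2]) depends on knowing the shape of the failure rate of the *system*, which is available there because the scale parameters are equal.

This suggests two questions. Which shapes can a system failure rate have when the scales differ? How many components does a complicated shape require? Descartes' rule for exponential sums, the tool used in [1], bounds the number of turning points by $3^n$ in the exponential case. We know of no published subexponential bound for arbitrary rates, and of no published $k$-out-of-$n$ example with a polynomial number of turning points.

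Section 2 contains the definitions and some standard facts. In Section 3.1 we show that, for $\beta=1$ and any fixed $\alpha$, every shape can be approximated on any compact interval of positive times. Sections 3.2 and 3.3 show that, for exponential components, the largest number of turning points grows polynomially in $n$.

Three classical devices enter the construction: the Darwin–Fowler saddle point method, Sommerfeld's treatment of Fermi–Dirac integrals, and Neumann's integral equation for the Dirichlet problem.

## 2. Basic definitions and prerequisites

Components are always independent. Component $i$ has survival function $p_i$, and $q_i=1-p_i$. The system has survival function $S$, distribution function $F=1-S$, density $f$ and failure rate $h=f/S$. For a set $I$ of components, $\lambda(I)=\sum_{i\in I}\lambda_i$. Other notation is local to each subsection. In Sections 3.2 and 3.3, the letters $c,C$ and the implied constants are positive and absolute.

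**Definition 2.1.** A *turning point* is a point of $(0,\infty)$ at which $h'$ changes sign. We denote by $T(n)$ the supremum of the number of turning points over all $k$ and all $k$-out-of-$n$ systems with exponential components.

**Lemma 2.2.** The following facts are standard.

(i) ([8], Theorem 25.7.) If differentiable convex functions on an open interval converge pointwise to a differentiable function, then their derivatives converge locally uniformly.

(ii) (Koebe; see [7], Chapter 1.) If $\varphi$ maps the unit disc conformally onto $D$, then
$${\rm dist}(\varphi(\zeta),\partial D)\ge\tfrac1{16}(1-|\zeta|)^2\,{\rm dist}(\varphi(0),\partial D).$$

(iii) (Blaschke.) Let $W$ be analytic with $|W|\le M$ on $\Re z>y_0$, and let $x_j>y_0$ be distinct real zeros of $W$. Then, for real $\xi>y_0$,
$$|W(\xi)|\le M\prod_j\frac{|\xi-x_j|}{\xi+x_j-2y_0}.$$

(iv) (Rolle.) Let $\partial=d/dx$, let $\nu_1,\dots,\nu_r$ be real, and let $G$ be a smooth real function. If $\prod_j(\partial+\nu_j)G$ has no zero on an interval, then $G$ has at most $r$ zeros there.

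## 3. Main results

### 3.1. Arbitrary shapes on a prescribed interval

The first result shows that heterogeneity in scale is enough to produce any shape.

**Theorem 3.1.** Let $\alpha>0$, $0<u<v$ and $\varepsilon>0$, and let $g$ be continuous on $[u,v]$. There are $k$ and $n$, a $k$-out-of-$n$ system with ${\rm ENH}(\alpha,\lambda_i,1)$ components, and constants $h_0,h_1>0$ such that
$$\sup_{u\le x\le v}\left|\frac{h(x)-h_0}{h_1}-g(x)\right|<\varepsilon .$$

*Proof.* We may assume that $g$ is a polynomial. We work on $[u/2,2v]$, and constants may depend on $\alpha,u,v,g$. For a small $\tau>0$, the formula
$$M(x^{-\alpha})=x^{-\alpha}(1+\tau xg(x))/\alpha$$
defines a positive increasing function $M$ on $[(2v)^{-\alpha},(u/2)^{-\alpha}]$. Let $\nu$ be the measure on this interval with $\int_{t\le\theta}t\,\nu(dt)=M(\theta)$. Put
$$\Psi(x)=\log x+\int(1-\theta x^\alpha)_+\,\nu(d\theta).$$
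Then $\Psi'(x)=1/x-\alpha x^{\alpha-1}M(x^{-\alpha})=-\tau g(x)$ on $(u/2,2v)$.

Let $m\to\infty$ through the integers and put $L=\log m$. Choose $J=O(m/L)$ points $\theta_j$ in the support of $\nu$ such that masses $L/m$ at these points converge weakly to $\nu$. Take $m^4$ slow components with scale $1/(\alpha m^2)$ and $J$ fast components with scales $(L\theta_j)^{1/\alpha}$. Let $k=m^4-m$.

A slow component has cumulative hazard $H(x)=x/m^2+O(m^{-4})$. If $Z$ is the number of fast components alive at time $x$, then $S=e^{-m^4H}U$, where
$$U(x)=\sum_{i=0}^J P(Z=i)\sum_{r=0}^{m+i}\binom{m^4}{r}(e^{H(x)}-1)^r .$$
The inner sum is comparable to its last term. By Stirling's formula, it equals
$$e^{O(1)}\frac{(m^2x)^{m+i}}{(m+i)!}=\exp\{m(L+1+\log x)+iL+o(m)\},$$
uniformly in $i$. Also,
$$\log Ee^{LZ}=\sum_{j=1}^J\log(q_j+e^Lp_j)=L\sum_{j=1}^J(1-\theta_jx^\alpha)_++o(m).$$
Hence $m^{-1}\log U-L-1\to\Psi$.

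Expand $U$ over the states of the fast components. Each summand is a positive constant times at most $m+J$ factors $e^H-1$ and $J$ factors $p_j$ or $q_j$. The second logarithmic derivatives of these factors are $O(1)$ and $O(L)$, respectively. Sums of log-convex functions are log-convex, so $m^{-1}\log U+Cx^2$ is convex for some $C$ independent of $m$.

Lemma 2.2(i) now gives $m^{-1}(\log U)'\to-\tau g$ uniformly on $[u,v]$. Since $h=m^2+O(1)-(\log U)'$, the result follows with $h_0=m^2$ and $h_1=\tau m$. ∎

In particular, any finite pattern of rises and falls between prescribed times occurs, even when every component has increasing failure rate.

### 3.2. Complicated shapes with polynomially many components

From now on the components are exponential. For $\alpha=1$ and $g=0$, the preceding proof makes the failure rate nearly constant by giving the fast rates the density $1/\theta$. We now correct this density until a number of derivatives of $h$ that is a power of $m$ can be controlled exactly.

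Throughout, $L$ is large. Let $\omega(w)=\log(1+e^w)$, continued analytically from the real axis to $\mathbb C\setminus\{iy:|y|\ge\pi\}$. Then $\omega(w)=w+\omega(-w)$. Let $V$ be a random variable with the logistic density $\omega''$.

The first lemma supplies the corrected density $R''$.

**Lemma 3.2.** There is $\gamma\in(0,10^{-6})$ with the following property. For large $L$ and $p=\lfloor\gamma L\rfloor$, there are real polynomials $R,B$ such that, with
$$\Theta_0(a,x)=a+xe^{-a}+x\,E\,R\!\left(\frac{1+(a+V)/L}{x}\right),\qquad a_0(x)=\log x+B(1/x),$$
the following hold.

(i) On $[3/4,5/4]$ we have $1/2\le R''\le2$ and $R'=O(1)$.

(ii) For $|\theta-1|\le1/2$ and $u\in\mathbb C$, we have $|B(\theta)|\le10^{-3}$ and $|R(\theta+u)|\le Ce^{2p|u|}$.

(iii) For $|x-1|\le1/8$, both $\Theta_0$ and $\partial_a\Theta_0$ are $O(2^{-p})$ at $(a_0(x),x)$. Moreover, $|\partial_a^2\Theta_0-1|\le1/100$ when $|a-a_0(x)|\le10^{-3}$.

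*Proof.* Use the algebra norm $\|\sum c_j(\theta-1)^j\|=\sum|c_j|2^{-j}$, and let $\Pi$ denote truncation at degree $p$. If $\deg R\le p$, then $\|R^{(j)}\|\le(2p)^j\|R\|$.

Consider the pairs of real polynomials of degree at most $p$ with
$$\|R-\Pi(\theta\log\theta-\theta)\|\le\sqrt\gamma,\qquad\|B\|\le\sqrt\gamma .$$
Put $u=\theta(B-\log\theta+V)/L$, so that $2p\|u\|\le3\gamma(1+|V|)$. Taylor's formula gives
$$\|ER(\theta+u)-R\|=O(\gamma),\qquad\|L^{-1}ER'(\theta+u)\|=O(\gamma).$$
Also $\|B+e^{-B}-1\|=O(\gamma)$. For small $\gamma$, the continuous map
$$R\mapsto\Pi\big[\theta\log\theta-\theta(B+e^{-B})+R-ER(\theta+u)\big],$$
$$B\mapsto\Pi\big[B+e^{-B}-1-L^{-1}ER'(\theta+u)\big]$$
therefore sends this compact convex set into itself. Take a fixed point, using Brouwer's theorem. Statements (i) and (ii) follow from the norm bounds.

Put $x=1/\theta$. The fixed point equations say that $\theta\Theta_0$ and $\partial_a\Theta_0$, evaluated at $(a_0(x),x)$, vanish to order $p+1$ at $\theta=1$. Their norms are $O(1)$, so they are $O(2^{-p})$ for $|\theta-1|\le1/4$. Finally, $\partial_a^2\Theta_0=xe^{-a}+O(\gamma^2)$, which gives the rest of (iii). ∎

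Let $\kappa\le1/100$ be a small constant, to be fixed in Lemma 3.4. For $|a|\le1$, $|\Re x-1|\le\kappa$ and $|\Im x|\le4/L$, the line
$$w(\theta)=L+a-L\theta x,\qquad\theta\in\mathbb R,$$
meets the imaginary axis at height
$$Y(a,x)=\Im a-(L+\Re a)\frac{\Im x}{\Re x}.$$
Call $(a,x)$ *admissible* if $|Y|<\pi$. For a bounded real function $\sigma$ on $[3/4,5/4]$, put
$$\Lambda[\sigma](a,x)=\frac1L\int_{3/4}^{5/4}\omega(w(\theta))\,\sigma(\theta)\,d\theta .$$
This function is analytic at admissible points. Since $|\omega(w)|\le C(1+|w|+\log^+(1/|\Re w|))$, it is $O(\|\sigma\|_\infty)$ and extends continuously to $|Y|=\pi$.

**Lemma 3.3.** There is a real affine function $\ell_0$ such that, at admissible points,
$$\Lambda[R''](a,x)=x\,E\,R\!\left(\frac{1+(a+V)/L}{x}\right)-\frac{aR'(3/4)}L+\ell_0(x)+O(e^{-L/10}).$$

*Proof.* We have $\Re w(3/4)\ge L/5$ and $\Re w(5/4)\le-L/5$. Integrate by parts twice. The boundary terms are
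$$-\left(1+\frac aL-\frac{3x}4\right)R'(3/4)-xR(3/4)+O(e^{-L/5}).$$
After the substitution $v=-w(\theta)$, the remaining term is
$$x\int\omega''(v)\,R\!\left(\frac{1+(a+v)/L}{x}\right)dv,$$
taken along a segment passing between the poles $\pm i\pi$. Move this segment to the real axis and extend it to the whole axis. By Lemma 3.2(ii), the connecting pieces and the tails contribute $O(e^{-L/10})$. ∎

Define
$$D=\{x:\ |\Re x-1|<\kappa,\ (a_0(x),x)\text{ is admissible}\}.$$
The function $Y(a_0(x),x)$ is odd in $\Im x$, and its derivative in $\Im x$ is $-L/\Re x+O(1)$. So $D$ is a Jordan domain bounded by two vertical segments, an arc $\Gamma$ on which $Y=-\pi$, and the conjugate of $\Gamma$. On $\Gamma$ we have $3/L<\Im x<4/L$.

The function $\xi=(L+a_0(x)+i\pi)/(Lx)$ is real on $\Gamma$. Its inverse $x(\xi)=1/\xi+O(1/L)$ is analytic on $|\xi-1|<1/10$. Thus $\Gamma$ is parametrized by an interval $[\xi_-,\xi_+]\subset[1-2\kappa,1+2\kappa]$, on which
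$$\Im x(\xi)=O(1/L),\qquad\Im x'(\xi)=O(1/L),\qquad x''(\xi)=O(1).\tag{1}$$
These constants do not depend on $\kappa$.

Let $\varphi$ map the unit disc conformally onto $D$, with $\varphi(0)=1$ and $\varphi'(0)>0$. For $U$ analytic near $1$, let $\mathcal J_NU$ be the part of the Taylor series of $U(\varphi(\zeta))$ in degrees $1,\dots,N$. Let $\mathcal P_N$ be the space of real polynomials $g=\sum_{j=1}^Ng_j\zeta^j$, with norm $|g|=\sum|g_j|$.

The next lemma shows that these $N$ coefficients can be steered at a cost that is only polynomial in $N$ and $L$.

**Lemma 3.4.** For a suitable $\kappa$ and large $L$, there is a linear map $g\mapsto(\sigma_g,\mu_g)$ from $\mathcal P_N$ to $L^\infty[\xi_-,\xi_+]\times\mathbb R$ such that
$$\|\sigma_g\|_\infty+|\mu_g|\le CL^2N|g|,$$
$$\big|\mathcal J_N\big(\Lambda[\sigma_g](a_0(x),x)+\mu_gx\big)-g\big|\le CL^2N^2e^{-\kappa L/4}|g| .$$
Here $\sigma_g$ is extended by zero.

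*Proof.* We match imaginary parts on $\Gamma$. Put $G(\xi)=L\,\Im g(\varphi^{-1}(x(\xi)))$.

By (1), $D$ has an exterior tangent disc of radius $1/L$ at each point of $\Gamma$. Its Green function with pole $1$ is $O(1)$ for $|x-1|\ge1/L$, by comparison with the strip $|\Im x|<4/L$. The logarithmic barrier on an annulus around the tangent disc then gives $|(\varphi^{-1})'|\le CL$ on the open arc $\Gamma$. Hence $|G|+|G'|\le CL^2N|g|$.

Let $\ell(z)=\log((e^z-1)/z)$, taken real on the real axis. On $|\Im z|\le|\Re z|$, both $\ell'(z)$ and $z\ell''(z)$ are bounded. At $x=x(\xi)$ and $a=a_0(x)$, we have $w(\theta)=-i\pi+z$ with $z=L(\xi-\theta)x$. Therefore
$$\Im\omega(w(\theta))=-\pi\mathbf 1_{\{\theta<\xi\}}+K(\xi,\theta),\qquad K(\xi,\theta)=\arg x+\Im\ell(z).$$

Since $\arg x=O(1/L)$ and $z\ell''(z)$ is bounded, $\Im\ell'(z)=O(1/L)$. Together with (1), this gives
$$\partial_\xi K=\Im(x'/x)+L\,\Im\big[\ell'(z)(x+(\xi-\theta)x')\big]=O(1).$$
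Also $|K(\xi_-,\theta)|\le\pi/2$ for $\theta>\xi_-$, because it is the argument of $1-e^z$ with $\Re z<0$.

It follows that $L\,\Im(\Lambda[\sigma]+\mu x)=G$ holds on $\Gamma$ if
$$-\pi\sigma(\xi)+\mu L\,\Im x'(\xi)+\int_{\xi_-}^{\xi_+}\partial_\xi K(\xi,\theta)\sigma(\theta)\,d\theta=G'(\xi),$$
$$\mu L\,\Im x(\xi_-)+\int_{\xi_-}^{\xi_+}K(\xi_-,\theta)\sigma(\theta)\,d\theta=G(\xi_-).$$
Without the integrals, this system is triangular and has a uniformly bounded inverse on $L^\infty\times\mathbb R$. The integral operators have norm $O(\kappa)$. For small $\kappa$, a Neumann series solves the system and gives the first bound.

Now put $U=\Lambda[\sigma_g](a_0(x),x)+\mu_gx-g(\varphi^{-1}(x))$. It is analytic in $D$, continuous on $\overline D$, and $O(L^2N|g|)$. It is real on $\Gamma$ and, by symmetry, on the conjugate arc.

The two vertical sides have harmonic measure at most $4e^{-\kappa L/4}$ at the point $1$. This follows by comparison with the positive harmonic function $\cosh(L(\Re x-1)/4)\cos(L\Im x/4)$. Each nonconstant Taylor coefficient of $U\circ\varphi$ is at most twice the boundary mean of $|\Im U\circ\varphi|$ in modulus. Summing over $N$ coefficients proves the second bound. ∎

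We now pass to an actual finite system.

**Theorem 3.5.** For every sufficiently large $N$, there are $k<n\le N^C$ and a compact set of positive rate vectors with the following property. As the rates of the exponential $k$-out-of-$n$ system range over this set, the vectors
$$\big(h'(1),h''(1),\dots,h^{(N-1)}(1)\big)$$
cover a neighbourhood of the origin in $\mathbb R^{N-1}$.

*Proof.* Put $\delta=N^{-3}$, $\eta=N^{-12}$, $m=N^{C_1}$ and $L=\log m$. Choose the integer $C_1\ge140$ so that $2^{-p}$ and $e^{-\kappa L/4}$ are $O(N^{-14})$.

*Step 1: the system.* Let $g\in\mathcal P_N$ with $|g|\le\eta$, and write $\sigma=\sigma_g$. Then $\|\sigma\|_\infty=O(L^2N^{-11})$, so $R''+\sigma\ge1/4$. Define
$$J=\left\lfloor\frac mL\int_{3/4}^{6/5}R''\right\rfloor,\qquad\int_{3/4}^{\theta_j}(R''+\sigma)=\frac{jL}m\quad(1\le j\le J).$$
The points $\theta_j$ depend continuously on $g$. Their gaps are at most $4L/m$, and $\theta_J=6/5+o(1)$.

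Take $m^3$ slow components of rate $1/m$ and $J$ fast components of rates $L\theta_j$. Let $k=m^3-M$, where $M$ is an integer nearest to $m(1+R'(3/4)/L)$. Both $k$ and $n=m^3+J\le2m^3$ are independent of $g$.

*Step 2: an integral for $S$.* Extracting coefficients from the generating function of the number of survivors gives, for complex $x$ and $|a|\le1$,
$$S(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(a+it,x)\,dt,\qquad\Phi(a,x)=\frac{(me^a)^{-k}}{1-e^{-a}/m}\prod_{i=1}^n(q_i+me^ap_i).\tag{2}$$

Let $D_N=\varphi(\{|\zeta|\le1-1/N\})$. By Lemma 2.2(ii), $\pi-|Y(a_0(x),x)|\ge cN^{-2}$ on $D_N$. Suppose that $x\in D_N$ and $|a-a_0(x)|\le\delta$. Then $(a,x)$ is admissible, and the line $w(\theta)$ stays at distance at least $\delta$ from the zeros of $1+e^w$. On this line, $|1+e^w|\ge c\delta$ and $|\omega'|\le C/\delta$.

The slow components, together with the factor $(me^a)^{-k}$, contribute
$$(me^a)^Me^{-m^2x}\left(1+\frac{e^{x/m}-1}{me^a}\right)^{m^3}=m^M\exp\{Ma-m^2x+mxe^{-a}+O(1)\}.$$
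A fast component contributes $1+e^{w(\theta_j)}-p_j$, where $|p_j|\le m^{-1/2}$. Comparing the sum with the integral gives
$$\frac1m\sum_{j=1}^J\omega(w(\theta_j))=\Lambda[R''+\sigma](a,x)+O\!\left(\frac L{m\delta}+e^{-L/6}\right).$$
The last error term accounts for $\theta>\theta_J$.

By Lemma 3.3 and the choice of $M$, we obtain
$$\Phi(a,x)=e^{m\Theta(a,x)+\ell_1(x)},\qquad\Theta=\Theta_0+\Lambda[\sigma]+O(N^{-14}).\tag{3}$$
Here $\ell_1$ is real, affine and independent of $g$. The function $\Theta$ is analytic, and real at real arguments.

*Step 3: the saddle point.* Lemma 3.2(iii), (3) and Cauchy's estimates give
$$\partial_a\Theta(a_0(x),x)=O(L^2N^{-8}),\qquad|\partial_a^2\Theta-1|\le1/50\quad\text{for }|a-a_0(x)|\le\delta/2 .$$
So $a\mapsto a-\partial_a\Theta$ is a contraction of this disc. Its fixed point $a_1(x)=a_0(x)+O(L^2N^{-8})$ is analytic in $x$ and real for real $x$. On $D_N$ we therefore have
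$$\Theta(a_1(x),x)=\Lambda[\sigma](a_0(x),x)+O(N^{-14}).\tag{4}$$

Put
$$Z(x)=\int_{-\delta/4}^{\delta/4}e^{m[\Theta(a_1+it,x)-\Theta(a_1,x)]}\,dt .$$
The exponent is $-mt^2(1+\vartheta)/2$ with $|\vartheta|\le1/50$. Hence $|Z\sqrt{m/2\pi}-1|\le1/10$. Thus $\log Z$ is analytic and $O(L)$ on $D_N$.

We need to bound the rest of the integral (2) only for $|x-1|\le m^{-5}$. There, each of $p_i$, $q_i$ and $e^{a_1}$ equals its value at $1$ times $1+O(Lm^{-5})$. Let $r_i=me^{a_1}p_i/(q_i+me^{a_1}p_i)$, evaluated at $x=1$. The slow components alone give $\sum r_i(1-r_i)\ge m/2$. Since $|1-r+re^{it}|\le e^{-r(1-r)(1-\cos t)}$ and $n\le2m^3$,
$$|\Phi(a_1+it,x)|\le Ce^{-m(1-\cos t)/2}\,|\Phi(a_1,x)| .$$
Consequently, for $|x-1|\le m^{-5}$,
$$\log S(x)=\ell_1(x)+m\Theta(a_1(x),x)+\log\frac{Z(x)}{2\pi}+O(e^{-cm\delta^2}).\tag{5}$$

*Step 4: exact matching.* Define the continuous map
$$\mathcal F(g)=\mathcal J_N\big(m^{-1}(\log S-\ell_1)+\mu_gx\big).$$
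If $U$ is analytic and bounded by $\varepsilon$ on $D_N$, Cauchy's estimates give $|\mathcal J_NU|\le CN\varepsilon$. We apply this to the error in (4) and to $m^{-1}\log Z$.

By Schwarz's lemma, $\varphi$ maps $|\zeta|\le m^{-5}$ into $|x-1|\le m^{-5}$. So the last error in (5) contributes at most $CNm^{5N}e^{-cm\delta^2}$, which is $o(N^{-13})$. With Lemma 3.4, we conclude that
$$|\mathcal F(g)-g|=O(N^{-13})\le\eta/2\qquad(|g|\le\eta).$$

Let $|g_*|\le\eta/2$. Brouwer's theorem, applied to $g\mapsto g_*+g-\mathcal F(g)$, gives $g$ with $\mathcal F(g)=g_*$. For the corresponding system,
$$\log S(x)=m\,g_*(\varphi^{-1}(x))+\text{an affine function}+O((x-1)^{N+1})\qquad(x\to1).$$
The linear map taking $g_*$ to the derivatives of orders $2,\dots,N$ of $g_*\circ\varphi^{-1}$ at $1$ is onto $\mathbb R^{N-1}$, and hence open. Since $h=-(\log S)'$, the theorem follows. ∎

In the following consequence, the number of components does not depend on the accuracy.

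**Corollary 3.6.** There is an absolute constant $C$ such that the following holds whenever $d\ge2$ and $n\ge d^C$. For every real polynomial $P$ of degree at most $d$ and every $\varepsilon>0$, there are $k$, a $k$-out-of-$n$ system with exponential components, and numbers $h_0\in\mathbb R$, $h_1>0$ and $r\in(0,1)$ such that
$$\sup_{|t|\le1}\left|\frac{h(1+rt)-h_0}{h_1}-P(t)\right|<\varepsilon .$$

*Proof.* Apply Theorem 3.5 with the least permitted $N\ge d+2$. For small $r$ we can prescribe $h^{(j)}(1)=r^{d+1-j}P^{(j)}(0)$ for $1\le j\le d+1$. The rates stay in a compact set, so $h^{(d+2)}$ is bounded near $1$, uniformly in $r$. Therefore
$$r^{-d-1}\big(h(1+rt)-h(1)\big)\longrightarrow P(t)-P(0)$$
uniformly on $[-1,1]$ as $r\to0$.

To reach exactly $n$ components, keep $k$ fixed and add components with very large rates. Their effect on $h$ tends to zero uniformly on $[1-r,1+r]$ as these rates tend to infinity. ∎

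### 3.3. The number of turning points

A series system of exponential components has constant failure rate, so assume $k<n$. Order the rates as $\lambda_1\le\dots\le\lambda_n$, and choose the time unit so that $\lambda_{k+1}=1$. Put
$$A=\{1,\dots,k\},\qquad y_*=\frac1{100n},\qquad\psi(t)=\frac t{e^t-1},\qquad W=SS''-S'^2=-S^2h' .$$

**Lemma 3.7.** If $0<y\le y_*$ and $R\ge1$, then $W$ has at most $CnR$ zeros in $[y,Ry]$.

*Proof.* Let $I$ be the set of components that have failed by time $x\le y_*$, and put $r=n-k+1$. A set of size $r$ contains at least two of the first $k+1$ components. So
$$xf(x)=\sum_i\psi(\lambda_ix)P(i\in I,\ |I|=r)\ge2\psi(x)P(|I|=r).$$
Moreover,
$$P(|I|>r)\le\sum_{i\in A}q_i\,P(|I\setminus\{i\}|\ge r)\le F(x)/100 .$$
Thus $xf\ge1.9F$, and hence $F(y/2)\le0.27F(y)$. The same inequality follows for $H=-\log S$.

By the mean value theorem for divided differences, some $\xi\in[y/4,y]$ satisfies
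$$\tfrac3{16}y^2h'(\xi)=H(y)-3H(y/2)+2H(y/4)\ge0.19F(y).$$
As $S(y)\ge e^{-1/100}$, we get $|W(\xi)|\ge F(y)/(2y^2)$.

For $\Re z\ge0$ we have $|p_i(z)|\le1$ and $|q_i(z)|\le4\max(1,|z|/y)\,q_i(y)$. Also $\prod_{i\in I}q_i(y)\le F(y)$ whenever $|I|\ge r$. Summing over failed sets gives
$$|F(z)|\le8^n\max(1,|z|/y)^nF(y).$$
By Cauchy's estimates, $(y/z)^{2n}W(z)$ is bounded by $C^nF(y)/y^2$ on $\Re z>y/8$. In Lemma 2.2(iii), each zero in $[y,Ry]$ contributes a factor of at most $1-1/(8R)$. The result follows. ∎

**Lemma 3.8.** The function $W$ has $O(n^2\log n)$ zeros in $(0,y_*]$.

*Proof.* Let $x\le y_*$, and suppose that no $t_i=\lambda_ix$ lies in $[y_*,1/y_*]$. We show that $f'(x)>0$, which implies $h'(x)>0$. Write
$$f=\sum_{|I|=k}f_I,\qquad f_I=\lambda(I)\prod_{i\in I}p_i\prod_{i\notin I}q_i,\qquad\frac{xf_I'}{f_I}=\sum_{i\notin I}\psi(t_i)-\sum_{i\in I}t_i .$$
If $t_i<y_*$ for all $i\in I$, the last expression is at least $0.9$, because $I$ omits one of the first $k+1$ components. This applies to $I=A$.

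Otherwise, let $j$ be the largest index in $I$, so that $t_j>100n$. Then $xf_I'/f_I\ge-nt_j$ and $f_I/f_A\le n\psi(t_j)/\psi(t_k)$. There are at most $2^n$ such sets, and together they contribute at least $-0.1f_A$ to $xf'$. So $f'(x)>0$.

The remaining times are covered by $O(n\log n)$ intervals $[y,2y]$ with $y\le y_*$. Lemma 3.7 applies to each. ∎

It remains to treat late times. We show that a late zero forces the rates into three groups, and then compare the system with one whose rates are integers.

**Lemma 3.9.** For a sufficiently large absolute constant $C_0$, the function $W$ has $O(n^2)$ zeros in $[C_0n^3,\infty)$.

*Proof.* The exponential sum $W$ is not identically zero, by Lemma 3.7. We may suppose that its largest zero $x_1$ is at least $C_0n^3$.

*Step 1: the three groups.* By inclusion–exclusion,
$$e^{\lambda(A)x}S(x)=\sum_{|I|\ge k}c_Ie^{-\nu_Ix},\qquad c_I=(-1)^{|I|-k}\binom{|I|-1}{k-1},\quad\nu_I=\lambda(I)-\lambda(A).$$
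Here $\sum|c_I|\le3^n$ and $\nu_I\ge0$, with $\nu_I\ge1$ when $|I|>k$. Therefore
$$e^{2\lambda(A)x}W=\sum_{\{I,I'\}}c_Ic_{I'}(\nu_I-\nu_{I'})^2e^{-(\nu_I+\nu_{I'})x}.$$
Pairs with $|I|=|I'|=k$ contribute nonnegative terms. For $x\ge2$, the other pairs contribute at most $9^ne^{-x}$ in absolute value.

So each difference $\nu=\lambda_j-\lambda_i$ with $i\le k<j$ satisfies $\nu^2e^{-\nu x_1}\le9^ne^{-x_1}$. If $\nu<0.99$, this first gives $\nu x_1\le1$, and then $\nu\le e^{-0.4x_1}$. Thus
$$\nu\ge0.99\quad\text{or}\quad\nu\le e^{-0.4x_1}.\tag{6}$$

Suppose that $\lambda_k\le0.01$, and put $u=e^{\lambda(A)x}S-1$. Conditioning on the failures in $A$ gives
$$u=\sum_{\emptyset\ne I\subseteq A}\ \prod_{i\in I}(e^{\lambda_ix}-1)\;P(\text{at least }|I|\text{ components outside }A\text{ are alive}).$$
On the complex unit disc about $x_1$, it follows that
$$u=\sum_{i\le k<j}(e^{\lambda_ix}-1)p_j+O(\lambda_ke^{-1.9x_1}),\qquad u=O(\lambda_ke^{-0.9x_1}).$$
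At $x_1$, each summand has second derivative $p_j[(\lambda_j-\lambda_i)^2e^{\lambda_ix_1}-\lambda_j^2]\ge\lambda_ip_j$. Hence $(1+u)u''\ge\lambda_ke^{-x_1}/2>u'^2$ at $x_1$. This contradicts $W(x_1)=0$.

By (6), the components therefore fall into three groups:

- *slow* components, with rates at most $0.01$;
- *central* components, with rates within $e^{-0.4x_1}$ of $1$, including components $k$ and $k+1$;
- *fast* components, with rates at least $1.98$.

Rescale time by a factor $1+O(e^{-0.4x_1})$ so that the central rates $1+\delta_i$ satisfy $\sum\delta_i=0$. It suffices to count zeros in $[C_0n^3/2,x_1]$.

*Step 2: the rounded system.* Let $Z$ be the set of slow components, let $d$ be the number of central ones, and put $s=k-|Z|$. Then $1\le s\le d-1$. Put $z=e^{-x}$. For central $i$, put $v_i=-\delta_ix$ and $y_i=e^{v_i}$. For the other $i$, put $\varepsilon_i=|\lambda_i-1|\ge0.97$ and $y_i=e^{-\varepsilon_ix}$. Then
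$$\binom ds^{-1}e^{(s+\lambda(Z))x}S(x)=\binom ds^{-1}\sum_{|I|\ge k}c_Iz^{|I|-k}\prod_{i\in I\triangle Z}y_i=:P(z,y,v),$$
where $y$ lists the noncentral variables.

We have $P(0,0,0)=1$. Hence $G=\log P$ is analytic and bounded by $1$ on a polydisc of radius $C^{-n}$. As a function of $x$, it satisfies $G''=-h'$.

Let $l_i\ge1$ be an integer nearest to $\varepsilon_i$, and put $y_i^0=z^{l_i}$. Then $P(z,y^0,0)$ is $e^{sx}/\binom ds$ times the survival function of a system with nonnegative integer rates. At $x=1/(4n)$ it is therefore less than $2/3$. So it is not constant, and we can write
$$P(z,y^0,0)=1+bz^K+\text{higher powers},\qquad K\ge1,\quad|b|\ge2^{-n}.$$
The bound on $b$ holds because $\binom dsb$ is a nonzero integer. The same evaluation gives $1/3\le3^ne^{-K/(4n)}$. Hence $K=O(n^2)$.

*Step 3: an expansion.* Let $\sum'$ run over the noncentral $i$ with $\varepsilon_i<K+1$. For these $i$, put $d_i={\rm dist}(\varepsilon_i,\{1,\dots,K\})$. Define
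$$E(x)=\sum_{\rm central}\delta_i^2+{\sum}'d_i^2e^{-\varepsilon_ix}.$$
Write $\Omega$ for any factor $e^{O(n^3)}$, with implied constant independent of $C_0$. We claim that
$$G=be^{-Kx}+\rho x^2\sum_{\rm central}\delta_i^2+{\sum}'\sum_{j=0}^{(K-l_i)_+}g_{ij}\big(e^{-(\varepsilon_i+j)x}-e^{-(l_i+j)x}\big)+\mathcal R,\tag{7}$$
where $1/(2n)\le\rho\le1$, $g_{i0}\ge1/n$ and $|g_{ij}|\le\Omega$. The remainder satisfies
$$|\mathcal R|\le\Omega x^2\big(e^{-x/4}E(x)+e^{-(K+1)x}\big)\tag{8}$$
on the complex unit disc about each $x\in[C_0n^3/2,x_1]$.

To prove this, expand $G$ about $(z,y^0,0)$. The term linear in $v$ vanishes, by symmetry and because $\sum v_i=0$. At the origin, the term quadratic in $v$ is half the variance of a sum of $s$ of the $v_i$ drawn without replacement. This gives $\rho=s(d-s)/(2d(d-1))$.

For $\varepsilon_i<K+1$, the inequality $2\min(\varepsilon_i,l_i)\ge\varepsilon_i+1/2$ gives
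$$|y_i-y_i^0|^2\le\Omega x^2e^{-x/2}E(x).$$
For the remaining noncentral $i$, we have $|y_i-y_i^0|\le\Omega e^{-(K+1)x}$. Also $|v_i|\le e^{-x/3}$ and $|v_i|^2\le Cx^2E(x)$. So all the other nonlinear terms satisfy (8), as do the linear terms with $\varepsilon_i\ge K+1$.

The coefficient of $y_i-y_i^0$ is a power series $\sum_jg_{ij}z^j$ with $|g_{ij}|\le C^{n(j+1)}$. Its constant term is $\binom d{s\pm1}/\binom ds\ge1/n$. The terms with $j>(K-l_i)_+$ satisfy (8), because
$$e^{-\varepsilon_ix}\le e\cdot e^{-l_ix}+x^2d_i^2e^{-\varepsilon_ix}.$$
This inequality follows by separating the cases $|\varepsilon_i-l_i|\le1/x$ and $|\varepsilon_i-l_i|>1/x$. Finally, $G(z,y^0,0)=bz^K+O(\Omega|z|^{K+1})$. This proves (7) and (8). By Cauchy's estimates, (8) also holds at $x$ for the derivatives of $\mathcal R$ up to order $2K+2$.

*Step 4: counting.* Put $\mathcal D_r=\prod_{l=0}^r(\partial+l)^2$. The function $e^{(K+3/4)x}E(x)$ is convex. So our range splits into at most three intervals, on each of which one of the following cases holds.

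*Case 1: $E(x)\ge e^{-(K+3/4)x}$.* The operator $\mathcal D_K$ annihilates $e^{-lx}$ for $0\le l\le K$ and sends $x^2$ to $2(K!)^2$. It multiplies $e^{-\varepsilon_ix}$ by at least $d_i^2/8$. For the indices $j\ge1$ in (7), it multiplies $e^{-(\varepsilon_i+j)x}$ by at most $\Omega d_i^2$. Hence, for large $C_0$,
$$\mathcal D_KG\ge\left(\frac1{8n}-\Omega x^2e^{-x/4}\right)E(x)>0 .$$

*Case 2: $E(x)<e^{-(K+3/4)x}$.* Apply $\mathcal D_{K-1}$ to (7). The $x^2$ term and the terms with $l_i+j<K$ contribute $O(\Omega E)$. If $l_i=K+1$, then $d_i\ge1/2$, and the contribution is $O(\Omega(E+e^{-(K+1)x}))$.

If $l_i+j=K$, then $\varepsilon_i\le K+1/2$, and so $|\varepsilon_i-l_i|=d_i\le e^{-x/8}$. The corresponding difference in (7) contributes $O(\Omega xe^{-x/8}e^{-Kx})$. Hence, for large $C_0$,
$$e^{Kx}\mathcal D_{K-1}G=b\,(K!)^2+O(\Omega x^2e^{-x/8})\ne0 .$$

By Lemma 2.2(iv), $G''$ has at most $2K$ zeros on each interval. The total is at most $6K=O(n^2)$. ∎

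We can now combine the two directions.

**Theorem 3.10.** There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
$$n^c\le T(n)\le Cn^5 .$$

*Proof.* Lemma 3.7, with $y=y_*$ and $R=100C_0n^4$, gives $O(n^5)$ zeros of $h'$ in $[y_*,C_0n^3]$. Lemmas 3.8 and 3.9 cover the rest of $(0,\infty)$.

For the lower bound, apply Corollary 3.6 with $d=\lfloor n^{1/C}\rfloor$, with $\varepsilon=1/2$, and with $P$ the Chebyshev polynomial of degree $d$. Then $h-h_0$ alternates in sign at $d+1$ points, so $h$ has at least $d-1$ turning points. ∎

The same proof measures how badly a hazard rate comparison with a series system can fail.

**Corollary 3.11.** For large $n$, the failure rate of some $k$-out-of-$n$ system with exponential components crosses that of some exponential series system at least $n^c$ times. No such pair crosses more than $Cn^5$ times.

*Proof.* The failure rate of an exponential series system is an arbitrary positive constant. The level $h_0$ in the preceding proof gives the first claim, and Rolle's theorem gives the second. ∎

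## 4. Conclusions

Independent exponential components have no ageing of their own. Nevertheless, once their rates are allowed to differ, $k$-out-of-$n$ systems built from them approximate every failure rate shape on a compact interval of positive times, up to an affine change of the vertical scale. The same holds for Nadarajah–Haghighi components with any fixed shape parameter. In the exponential case, the largest number of turning points is of polynomial order in $n$.

The oscillations constructed here are small relative to the failure rate itself, and they occur far in the tail of the lifetime. They show that no fixed finite list of exact shapes covers these systems, but they need not be visible in data. The exponents in Theorem 3.10 have not been optimized, and the true exponent remains open.
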